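# Recovering Hölder functions of arbitrary amplitude from noisy modulo samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** A folding sensor reports the noisy values of a function modulo 1. The known uniform error bounds for recovering a Hölder function from such data require a regular grid that resolves every fold. We remove this requirement by choosing the sampling points at random, before any data are seen. The method has three stages: it removes the slope, unwraps along segments by sampling phase residues, and propagates the values through a hierarchy of grids. For smoothness $\beta>1$, we determine the optimal number of samples up to constants, in every dimension and at every amplitude. For $\beta\le1$, we determine it up to at most logarithmic factors. The lower bounds also hold for adaptive sampling. When $\beta>1$ and the amplitude is large, folding multiplies the optimal error by $\sqrt n$ on the line, but only by a power of $\log n$ in higher dimensions. These results extend a theorem of Fanuel and Tyagi.

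## I. Introduction

Folding analog-to-digital converters [3] and interferometers [4] record a signal only modulo a known period. The signal is often much larger than this period and folds many times. Cucuringu and Tyagi [5] studied the denoising of such samples for smooth functions. Fanuel and Tyagi then obtained uniform recovery rates, first for multivariate Lipschitz functions [2] and later for univariate Hölder functions [1]. Their guarantees need several samples per fold. This paper asks what can be achieved without that restriction.

## II. Problem setup

An unknown $f:[0,1]^d\to\mathbb R$ is observed through
$$y_i=(f(x_i)+\eta_i)\bmod 1,\qquad i=1,\dots,n,\tag{II.1}$$
with independent $\eta_i\sim\mathcal N(0,\sigma^2)$ and fixed $\sigma>0$.

**Definition 1.** Let $\beta=l+\alpha$ with $l\in\mathbb N_0$ and $\alpha\in(0,1]$. The class $\mathcal F(M,\kappa)$ contains the $f\in C^l([0,1]^d)$ such that $|D^sf|\le\kappa$ for $|s|\le l$ and
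$$|D^sf(x)-D^sf(x')|\le M\|x-x'\|_\infty^\alpha\quad\text{for }|s|=l.$$
We call $M$ the Hölder constant.

The loss is $\mathrm{err}(\hat f,f)=\min_{q\in\mathbb Z}\|\hat f+q-f\|_\infty$. A *scheme* chooses each $x_i$ from a random seed and the earlier observations, with repetitions allowed, and then outputs $\hat f$. It is *nonadaptive* if the points depend only on the seed. Let $n^*(\varepsilon)$ be the least $n$ for which some scheme achieves $\mathrm{err}(\hat f,f)\le\varepsilon$ with probability at least $3/4$, for every $f\in\mathcal F(M,\kappa)$.

The closest earlier result is [1, Theorem 2], where $d=1$ and $x_i=i/n$. There, $e^{\iota2\pi f}$ is denoised by local polynomials, unwrapped by Itoh's rule [6], and interpolated. Put
$$\delta_n(M)=\big(M^{d/\beta}\log n/n\big)^{\beta/(2\beta+d)},$$
and let $L_*=M$ if $\beta\le1$ and $L_*=\kappa$ otherwise. Apart from an interpolation term, the error bound of [1] is $C\delta_n(M')$, and it requires
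$$C\delta_n(M')+2L_*\,n^{-\min\{\beta,1\}}<1.\tag{II.2}$$
Here $M'$ bounds the Hölder constant of $e^{\iota2\pi f}$. For $\beta>1$ and $\kappa\ge1$, the function $f(x)=\kappa x$ shows that $M'\gtrsim\kappa^\beta$.

On a regular grid, some such condition is unavoidable. If $\beta>1$ and the spacing is $1/\nu$ with $\nu\le\kappa$, then $\nu\lfloor\kappa/\nu\rfloor$ times the first coordinate is indistinguishable from zero. A regular grid therefore needs more than $\kappa^d$ points for any error below $\kappa/8$.

*Our goal.* We determine $n^*(\varepsilon)$ with no condition like (II.2); see Theorem 2. For $\beta>1$, the cost of the derivative bound drops from $\kappa^d$ samples to $\log(\kappa/M)$. We also replace $M'$ by $M$ on the regular grid, in every dimension (Proposition 2). Our scheme has three stages.

1. (**Stage 1:** Remove the slope.) Differences at geometrically growing lags reveal the derivative. This adapts Kitaev's phase estimation [7]. The repetition schedule follows Kura and Ueda [8], who estimate smooth phases with entangled probes and measure the error modulo the period. Closely spaced samples are also used in [9], for bandlimited signals and several moduli.
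2. (**Stage 2:** Unwrap by residue sampling.) Itoh's sum is estimated from a random subset of its terms, with Stage 1 serving as a control variate as in Bakhvalov [10]. Its bias is removed by applying multilevel Monte Carlo [11], [12] to phase residues in the sense of [4].
3. (**Stage 3:** Propagate.) For $d\ge2$, the first two stages are run on segments joining nested grids.

*Notations.* We write $\iota^2=-1$, and $\langle u\rangle$ for the representative of $u$ modulo 1 in $[-1/2,1/2)$. Unless stated otherwise, constants $c,C>0$ and those hidden in $\lesssim,\asymp,O(\cdot)$ depend only on $d,\beta,\sigma$. Set $a_\sigma=e^{-2\pi^2\sigma^2}$ and
$$\gamma=\frac1{2\max\{\beta,1\}-1},\qquad \Psi(L,\varepsilon)=N\log\big(1+(N/\varepsilon^2)^\gamma\big)\ \text{ with }N=L^{1/\beta}.$$

## III. Unwrapping modulo samples via residue sampling

Let $\mathcal G(L)$ contain the functions $g$ on $[0,1]$ with Hölder constant $L$ and, if $\beta>1$, with $\|g'\|_\infty\le L$. This section estimates $g-g(0)$. All lemmas and propositions are proved in the appendices.

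Subtracting a known function from the data, modulo 1, gives samples of the difference. A stage can therefore use earlier outputs without making the design adaptive.

### A. Preliminaries

**Fact 1.** Let $0<u\le1/8$ and $0<\rho\le1$. From $O(u^{-2}\log(2/\rho))$ samples at $x$, one obtains $\phi(x)$ such that $|\langle\phi(x)-f(x)\rangle|\le u$ with probability at least $1-\rho$.

Indeed, $\mathbb Ee^{\iota2\pi y_i}=a_\sigma e^{\iota2\pi f(x)}$. Take $\phi(x)=\frac1{2\pi}\arg\sum_ie^{\iota2\pi y_i}$ and apply Hoeffding's inequality. We call $\phi(x)$ a *$(u,\rho)$-reading*, and say that it *fails* if the bound is violated.

The *nodes* of a cube are its $(\max\{l,1\}+1)^d$ equispaced points, corners included. The *local fit* to values at the nodes is the least squares polynomial of total degree at most $l$.

**Fact 2.** Suppose $f$ has Hölder constant $M$ and is known within $u$ at the nodes of a cube of side $h$. On this cube, the local fit $P$ satisfies $|f-P|\lesssim u+Mh^\beta$. If $\beta>1$, the same bound holds for $h|\nabla(f-P)|$.

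To see this, rescale the cube and subtract the Taylor polynomial. The fit is a fixed linear map that reproduces polynomials of degree at most $l$.

**Fact 3.** Let $v_1,\dots,v_K\in\mathbb R$, and let $U_1,\dots,U_k$ be independent and uniform on $\{1,\dots,K\}$. Then
$$\mathbb E\max_j\Big|\frac Kk\sum_{i\le k}v_{U_i}\mathbf 1_{\{U_i\le j\}}-\sum_{u\le j}v_u\Big|^2\le\frac{16K}k\sum_uv_u^2 .$$

This follows by symmetrization and then, after sorting the $U_i$, Doob's $L^2$ inequality.

### B. Analysis

*Residue sampling.* Let $G:[0,1]\to\mathbb R$ be continuous. Fix integers $1\le k\le K$ and $p\in(0,1]$, and put $R=\lceil\log_2k\rceil$. Let $\mathcal D_r$ be the division of $[0,1]$ into $K2^r$ equal closed intervals.

For $0\le r\le R$, attach an independent $(1/32,p16^{-r})$-reading $\phi_r(x)$ of $G$ to each endpoint $x$ of $\mathcal D_r$. Only the readings that are used will be acquired. For $I=[a,b]\in\mathcal D_r$ with halves $I',I''$, define
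$$w_r(I)=\langle\phi_r(b)-\phi_r(a)\rangle,\qquad t_r(x)=\langle\phi_{r+1}(x)-\phi_r(x)\rangle,$$
and the *residue*
$$v_r(I)=t_r(a)+w_{r+1}(I')+w_{r+1}(I'')-t_r(b)-w_r(I).$$
For $x\in\{0,1/K,\dots,1\}$, set
$$T(x)=\sum_{I\in\mathcal D_0,\,I\subset[0,x]}w_0(I)+\sum_{r<R}\ \sum_{I\in\mathcal D_r,\,I\subset[0,x]}v_r(I).\tag{III.1}$$
The estimate $\hat G(x)$ is obtained by subsampling these sums as in Fact 3, with $k$ draws for $w_0$ and $\lceil k2^{-r}\rceil$ draws for $v_r$. If $k=K$, the first sum is instead computed in full. At other points, put $\hat G(x)=\hat G(\lfloor Kx\rfloor/K)$.

**Lemma 1.** Let $\omega(I)=(\max_IG-\min_IG-1/16)_+$. Suppose that $p=1$ or $k=K$, and that
$$\sum_{I\in\mathcal D_r}\omega(I)^4\le pK8^{-r}\quad\text{for all }r\ge0.\tag{III.2}$$
Then $\hat G$ uses $O(k\log(2/p))$ nonadaptive samples, and
$$\mathbb E\big(\|\hat G-G+G(0)\|_\infty-3/16\big)_+\lesssim K\sqrt{p/k}.$$

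The next lemma supplies the control variate.

**Lemma 2.** Let $\beta>1$, $g\in\mathcal G(L)$ and $p\in(0,1]$. Let $J\in\mathbb N_0$ satisfy $2^J\le L^{1/\beta}$, and put $\tau=L2^{-J(\beta-1)}$. From $O(2^J\log(2/p))$ nonadaptive samples, one obtains a continuous piecewise polynomial $\tilde g$ with $\tilde g(0)=0$ such that, with probability at least $0.99$,
$$\int_0^1\big(|g'-\tilde g'|-A\tau\big)_+^4\le p\tau^4 .$$
The constant $A\ge1$ depends only on $l$.

Combining the two lemmas gives our main univariate result.

**Theorem 1.** Let $0<\varepsilon\le L$ and $m=(L/\varepsilon)^{1/\beta}$. There is a nonadaptive scheme with
$$O\big(\Psi(L,\varepsilon)+\varepsilon^{-2}m\log(2m)\big)$$
samples that achieves $\|\hat g-g+g(0)\|_\infty\le\varepsilon$ with probability at least $0.9$, for every $g\in\mathcal G(L)$.

*Proof.* First let $\varepsilon\ge1/4$ and $L\ge1$. Put $N=L^{1/\beta}$ and consider $J\in\mathbb N_0$ with $2^J\le N$.

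If $\beta\le1$, take $\tilde g=0$ and $K=\lceil(16L)^{1/\beta}\rceil$. Then every $\omega(I)$ vanishes for $G=g$. If $\beta>1$, apply Lemma 2 and take $G=g-\tilde g$ and $K=\lceil16A\tau\rceil$. Then $\omega(I)\le\int_I(|G'|-A\tau)_+$. On the event of Lemma 2, Hölder's inequality bounds the sum in (III.2) by $(K2^r)^{-3}p\tau^4\le pK8^{-r}$.

In both cases $2^J\le K$ and $K^22^{-J}\asymp N(N2^{-J})^{1/\gamma}$. By Lemma 1 and Markov's inequality, $\hat g=\tilde g+\hat G$ succeeds with probability $0.95$ whenever
$$pK^2/k\le c\varepsilon^2.\tag{III.3}$$

If (III.3) holds with $p=1$ and $k=2^J$ for some admissible $J$, take the least such $J$. Since $\varepsilon\le L$ implies $N(N/\varepsilon^2)^\gamma\ge1$, the cost is $O(N\min\{1,(N/\varepsilon^2)^\gamma\})=O(\Psi)$.

Otherwise take the largest admissible $J$. Then $2^J\asymp K\asymp N\gtrsim\varepsilon^2$. The choice $k=K$ and $p=\min\{1,c\varepsilon^2/K\}$ satisfies (III.3), at cost $O(N\log(2/p))=O(\Psi)$.

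In all remaining cases $\varepsilon<1$. Run the scheme above with parameters $(\max\{L,1\},1/4)$ to obtain a pilot estimate, at cost $O(m\log(2m))$. Divide $[0,1]$ into $\lceil Cm\rceil$ equal intervals and take $(c\varepsilon,c/m)$-readings at their nodes. At each node $x$, choose the number congruent to $\phi(x)-\phi(0)$ that is nearest to the pilot. With probability $0.9$, all these numbers are within $2c\varepsilon$ of $g(x)-g(0)$. Fact 2 completes the proof. ∎

## IV. Sample complexity for recovering $f$

A large polynomial part of $f$ can be removed with few samples.

**Lemma 3.** Let $\beta>1$, $1\le M\le\kappa$ and $f\in\mathcal F(M,\kappa)$. From $O(\log(2\kappa/M))$ nonadaptive samples, one obtains a polynomial $P_0$ of degree at most $l$ such that $\|\nabla(f-P_0)\|_\infty\lesssim M$ with probability at least $0.99$.

Let $J$ be the least integer with $M2^{-J\beta}\le c\varepsilon$. For $0\le j\le J$, let $\Gamma_j$ be the set of nodes of the dyadic cubes of side $2^{-j}$. Put
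$$m=(M/\varepsilon)^{1/\beta},\qquad L_j=CM2^{-j\beta},\qquad\varepsilon_j=\frac{M2^{-J\beta}}{(J-j+1)^2}.$$

**Algorithm 1: Recovery at arbitrary amplitude**

1. If $\beta>1$, replace $f$ by $f-P_0$. Otherwise put $P_0=0$.
2. If $d=1$, obtain $\hat F$ from Theorem 1 with parameters $(CM,\varepsilon/2)$ and go to step 5.
3. For $j=0,\dots,J$ and each $x\in\Gamma_j$:
   - If $j=0$, put $x^-=0$, $P=0$ and $F_{-1}(0)=0$. Otherwise fix a dyadic cube of side $2^{1-j}$ containing $x$. Let $x^-$ be its lowest corner and $P$ its local fit to $F_{j-1}$.
   - Apply Theorem 1 with parameters $(L_j,\varepsilon_j)$ to $g(u)=(f-P)(x^-+u(x-x^-))$, independently $\lceil C\log m\rceil$ times.
   - Set $F_j(x)=F_{j-1}(x^-)+P(x)-P(x^-)+\operatorname{median}\hat g(1)$.
4. Let $\hat F$ consist of the local fits to $F_J$.
5. Output $\hat f=P_0+\hat F+\phi(0)$, where $\phi(0)$ is a $(\min\{\varepsilon/2,1/8\},0.01)$-reading.

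The additional cost of unwrapping is described by
$$U=\begin{cases}\Psi(M,\varepsilon),&d=1,\\ m^d\min\{\varepsilon^{1/\beta},\varepsilon^{2/\beta-2}\},&d\ge2,\ \beta<1,\\ 0,&d\ge2,\ \beta\ge1.\end{cases}$$

**Proposition 1.** There is $c_0>0$ such that, for $1\le M\le\kappa$ and $0<\varepsilon\le c_0M$:

- (a) $n^*(\varepsilon)\gtrsim(1+\varepsilon^{-2})m^d\log m$;
- (b) $n^*(\varepsilon)\gtrsim\log(\kappa/M)$ if $\beta>1$;
- (c) $n^*(\varepsilon)\gtrsim U$ if $d=1$, $\beta\ge1$ and $\varepsilon>1$;
- (d) $n^*(\varepsilon)\gtrsim U/(\log M)^C$ if $\beta<1$ and $\varepsilon>1$.

*Main result for recovering $f$.* Algorithm 1 matches these bounds as follows.

**Theorem 2.** Let $1\le M\le\kappa$, $0<\varepsilon\le c_0M$ and $m=(M/\varepsilon)^{1/\beta}$. Define
$$\bar n=(1+\varepsilon^{-2})\,m^d\log m+\mathbf 1_{\{\beta>1\}}\log(\kappa/M)+U .$$

1. If $\beta>1$, or $\beta=1$ and $d\ne2$, or $\varepsilon\le1$, then $n^*(\varepsilon)\asymp\bar n$.
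2. In all other cases, $\bar n(\log\bar n)^{-C}\lesssim n^*(\varepsilon)\lesssim\bar n(\log\bar n)^C$.

The upper bounds are attained by Algorithm 1, which is nonadaptive. The lower bounds hold for all adaptive schemes.

*Proof.* For $\varepsilon\le1$, we have $M^{1/\beta}\le m$ and hence $U\lesssim\varepsilon^{-2}m^d\log m$. For $\beta<1<\varepsilon$, we have $U\gtrsim M^c$ and hence $\log M\lesssim\log\bar n$. The lower bounds therefore follow from Proposition 1. For $d=1$, the upper bound follows from Lemma 3 and Theorem 1.

Let $d\ge2$, and suppose that step 1 succeeded. We show by induction that
$$|F_j-f+f(0)|\le\varepsilon_0+\dots+\varepsilon_j\le2M2^{-J\beta}\quad\text{on }\Gamma_j .$$
Subtracting a polynomial of degree at most $l$ does not change the Hölder constant. The bound at level $j-1$ and Fact 2 thus give $g\in\mathcal G(L_j)$. For $j=0$, step 1 gives this directly. Each median is then within $\varepsilon_j$ of $g(1)-g(0)$, except with probability $cm^{-d}$, and this gives the bound at level $j$.

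There are $O(m^d)$ nodes in total, so the induction succeeds with probability $0.99$. Fact 2 and step 5 then give $\mathrm{err}(\hat f,f)\le\varepsilon$ with overall probability above $3/4$.

To count the samples, write $i=J-j$. Then $|\Gamma_j|\asymp m^d2^{-id}$, $L_j\asymp2^{i\beta}\varepsilon$ and $\varepsilon_j\asymp\varepsilon(i+1)^{-2}$. The cost of step 3 is at most a constant times
$$m^d\log m\sum_{i=0}^J2^{-id}\Big(\varepsilon^{-2}2^i(i+1)^C+\Psi(L_j,\varepsilon_j)\Big).$$
The first terms sum to $O(\varepsilon^{-2})$. The definition of $\Psi$ and the bound $\log(1+u)\le u$ give
$$\Psi(L_j,\varepsilon_j)\lesssim(i+1)^4\times\begin{cases}\varepsilon^{-2}2^i,&\varepsilon\le1,\\ 2^{i(1+\gamma)},&\beta\ge1,\\ 4^i\min\{\varepsilon^{1/\beta},\varepsilon^{2/\beta-2}\}\log M,&\beta<1<\varepsilon.\end{cases}$$
In the first case, the series converges. In the second it converges when $1+\gamma<d$, which excludes only $(d,\beta)=(2,1)$. In the cases that remain, the loss is a power of $J\asymp\log m$, times $\log M$ if $\beta<1$. ∎

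*Error rates.* Let $\beta>1$ and $n\ge C\log(2\kappa/M)$, and put $\varepsilon_n^*=\inf\{\varepsilon:n^*(\varepsilon)\le n\}$. Since $\varepsilon^{-2}\le m^{2\beta}$, we have $\log m\asymp\log((1+\varepsilon^{-2})m^d)$. Solving Theorem 2 for $\varepsilon$ yields
$$\varepsilon_n^*\asymp\begin{cases}\delta_n(M)+M(\log n/n)^{\beta/d},&d\ge2,\\ \delta_n(M),&d=1,\ n/\log n\ge CM^{1/\beta},\\ Mn^{1/2-\beta},&d=1,\ n\le M^{1/\beta}.\end{cases}$$
For comparison, exact unfolded values give the classical error $Mn^{-\beta/d}$.

If $\beta\ge1$, $\kappa=M$ and the relative accuracy $\varepsilon/M$ is fixed, then $n^*(\varepsilon)$ stays bounded as $M\to\infty$. A regular grid needs more than $M^d$ points for the same task.

When the regular grid does resolve the folds, it attains the optimal rate.

**Proposition 2.** Let $M,\kappa\ge1$ and $b>0$, and sample on $\{1/\nu,\dots,1\}^d$ with $n=\nu^d\ge2$. There is $C=C(d,\beta,\sigma,b)$ such that, if
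$$n/\log n\ge C\big(L_*^{d/\min\{\beta,1\}}+M^{d/\beta}\big),$$
then some estimator satisfies $\mathrm{err}(\hat f,f)\le C\delta_n(M)$ with probability at least $1-n^{-b}$, for every $f\in\mathcal F(M,\kappa)$.

**Remark.** The logarithmic gaps in part 2 of Theorem 2 remain open. As in [1], the parameters of the class and the noise level are assumed known. We do not optimize the dependence on $\sigma$ or the running time.

## Appendix A. Proof of Lemma 1

A reading at level $r$ costs $O(r+\log(2/p))$ samples, and $O(k2^{-r})$ of them are used. Summing over $r$ gives the sample count. Write $E=K\sqrt{p/k}$, and note that $\sqrt{pK}\le E$.

*Bounding the subsampling error.* We always have $|v_r(I)|\le5/2$. If its five readings succeed and $\omega(I)<3/8$, none of the five differences wraps, so $v_r(I)=0$. Hence $\mathbb Ev_r(I)^2\lesssim\omega(I)^4+p16^{-r}$, and (III.2) gives
$$\sum_{I\in\mathcal D_r}\mathbb Ev_r(I)^2\lesssim pK8^{-r}.$$
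Apply Fact 3 conditionally on all readings. The maximal error at level $r$ has second moment
$$\lesssim\frac{K2^r}{k2^{-r}}\,pK8^{-r}=2^{-r}E^2 .$$
The sum of the $w_0(I)$ has no error if $k=K$. Otherwise $p=1$, and its maximal error has second moment $O(K^2/k)=O(E^2)$. Thus $\mathbb E\max_x|\hat G(x)-T(x)|\lesssim E$, where $x$ ranges over the endpoints of $\mathcal D_0$.

*Bounding the error of $T$.* Let $\xi_r(x)=\langle\phi_r(x)-G(x)\rangle$. For $I=[a,b]\in\mathcal D_R$, define the integer $z(I)$ by
$$w_R(I)=G(b)-G(a)+\xi_R(b)-\xi_R(a)+z(I).$$
The sum (III.1) telescopes. With $\zeta=\xi_R-\sum_{r<R}t_r$, it gives
$$T(x)-G(x)+G(0)=\zeta(x)-\zeta(0)+\sum_{I\in\mathcal D_R,\,I\subset[0,x]}z(I).$$

We have $|z(I)|\le\omega(I)+2$, and $z(I)=0$ if both readings succeed and $\omega(I)<3/8$. Therefore $\mathbb E|z(I)|\lesssim\omega(I)^4+p16^{-R}$, and $\mathbb E\sum_I|z(I)|\lesssim pK8^{-R}\le E$.

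Let $Z(x)$ count the failed readings at $x$. We have $t_r=\xi_{r+1}-\xi_r$ when both readings succeed, and the two sides always differ by at most 1. Hence $|\zeta(x)|\le1/32+3Z(x)$. Independence gives $\mathbb EZ(x)^2\lesssim p$, so $\mathbb E\max_xZ(x)\lesssim\sqrt{pK}$.

Finally, by (III.2), $G$ oscillates on each interval of $\mathcal D_0$ by at most
$$1/16+(pK)^{1/4}\le1/8+4\sqrt{pK}.$$
The constant terms add up to $2/32+1/8=3/16$. ∎

## Appendix B. Proof of Lemma 2

Put $\tau_j=L2^{-j(\beta-1)}$, $C_l=l(2l)^{l-1}$, $A=1+2C_l$ and $h_j=1/(4A\tau_{j-1})$. For $0\le j\le J$ we have $\tau_j\ge2^j$, so $h_j\le2^{-j}/(2l)$.

In each dyadic interval $I$ of length $2^{-j}$, place $l$ windows of length $h_j$, with left endpoints $|I|/l$ apart. A polynomial takes its mean over a window at some point of that window, and these points are $|I|/(2l)$-separated. Lagrange interpolation therefore gives, for $\deg Q<l$,
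$$\sup_I|Q|\le C_l\max_{\text{windows}}|\text{mean of }Q|.\tag{B.1}$$
In particular, there is exactly one such $Q$ with any prescribed means.

*Construction.* We assign to each $I$ a polynomial $P_I$ of degree less than $l$. Let $P$ be the polynomial of its parent, with $P=0$ for $I=[0,1]$. At both ends of each window $[a,b]$, take an $(h_j\tau_j/2,\rho_j)$-reading, where $\rho_j=cp2^{-4\beta(J-j)}$. Let $Q_I$ have the window means
$$h_j^{-1}\Big\langle\phi(b)-\phi(a)-\int_a^bP\Big\rangle,$$
and set $P_I=P+Q_I$. By (B.1), $\sup_I|Q_I|\lesssim\tau_j$ whatever the data. Define $\tilde g$ by $\tilde g(0)=0$ and $\tilde g'=P_I$ on the intervals of level $J$.

Since $h_j\tau_j$ is a constant, the cost is $O(\sum_j2^j\log(2/\rho_j))=O(2^J\log(2/p))$.

*Successful readings.* Suppose that $|g'-P|\le A\tau_{j-1}$ on $I$, which is true for $j=0$, and that the readings of $I$ succeed. Then $|\int_a^b(g'-P)|\le1/4$, and the reading errors total at most $h_j\tau_j<1/4$. No wrapping occurs, so the window means of $P_I-g'$ are at most $\tau_j$ in absolute value.

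The Taylor polynomial of $g'$ of degree $l-1$ is within $\tau_j$ of $g'$ on $I$. Applying (B.1) to its difference with $P_I$ gives $|g'-P_I|\le(1+2C_l)\tau_j=A\tau_j$ on $I$.

*Failed readings.* Fix $x$ and follow the dyadic intervals that contain it. If no reading fails, then $|g'(x)-\tilde g'(x)|\le A\tau$. If the first failure is at level $j$, this error is at most $A\tau_{j-1}+C\sum_{i\ge j}\tau_i\lesssim\tau_j$, because $\beta>1$. Thus
$$\mathbb E\big(|g'(x)-\tilde g'(x)|-A\tau\big)_+^4\lesssim\sum_j\rho_j\tau_j^4=cp\tau^4\sum_j16^{-(J-j)}.$$
Integrate over $x$, take $c$ small, and apply Markov's inequality. ∎

## Appendix C. Proof of Lemma 3

We use the polynomial van der Corput estimate [13]: for real $a_1,\dots,a_l$,
$$\Big|\int_0^1e^{\iota2\pi(a_1u+\dots+a_lu^l)}du\Big|\le C\big(\max_j|a_j|\big)^{-1/l}.\tag{C.1}$$

Let $\mathcal P$ contain the polynomials of degree at most $l$ with zero constant term and coefficients in $M\mathbb Z\cap[-\kappa,\kappa]$. Then $\log|\mathcal P|\lesssim\log(2\kappa/M)$. Rounding the Taylor coefficients of $f$ at the origin gives $P^*\in\mathcal P$ with $|\partial_i(f-P^*)|\le C_1M$ for all $i$, where $C_1\ge1$. Put $h=1/(40C_1M)$.

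For each node $x$ of $[0,1/2]^d$ and each coordinate vector $e_i$, draw $\lceil C\log(2\kappa/M)\rceil$ independent uniform lags $u\in[0,h]$. For each lag, take fresh samples $y$ at $x$ and $y'$ at $x+ue_i$. Write $\Delta P=P(x+ue_i)-P(x)$. The *score* of $P$ at $(x,i)$ is the average of $\cos2\pi(y'-y-\Delta P)$.

Since $|\Delta(f-P^*)|\le1/40$, the expected score is within $a_\sigma^2/6$ of $a_\sigma^2\,\mathbb E\cos2\pi\Delta(P^*-P)$. It is therefore at least $5a_\sigma^2/6$ for $P=P^*$. By (C.1), it is at most $a_\sigma^2/3$ whenever $h|\partial_i(P^*-P)(x)|$ exceeds a large constant.

By Hoeffding's inequality and a union bound, all scores are within $a_\sigma^2/7$ of their means with probability $0.99$. Choose $P_0\in\mathcal P$ to maximize its smallest score. On this event, all scores of $P_0$ exceed $a_\sigma^2/2$. Hence $|\partial_i(P^*-P_0)|\lesssim M$ at every node. Equivalence of norms on polynomials extends this bound to $[0,1]^d$. ∎

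## Appendix D. Proof of Proposition 1

Consider a successful scheme with $n$ samples. Whenever its loss is at most $\varepsilon$, it estimates every difference $f(x)-f(0)$ within $2\varepsilon$.

Let $W$ be the wrapped Gaussian density. It is positive and continuous, so $B=\log(\max W/\min W)$ is finite. Taking $c_0$ small makes $m$ as large as needed. The arguments combine standard testing bounds [15] with ideas from noisy query complexity [14].

*Part (a).* Divide $[0,1]^d$ into $\nu^d$ equal cubes $Q$, where $\nu=\lfloor cm\rfloor$. Let $\chi_Q$ be a rescaled copy of a fixed smooth bump of height 1, supported inside $Q$. For $\theta\in\{0,1\}^{\nu^d}$, the function $5\varepsilon\sum_Q\theta_Q\chi_Q$ lies in $\mathcal F(M,M)$. The scheme yields $\hat\theta$ with $\mathbb P_\theta(\hat\theta=\theta)\ge3/4$.

Let $\theta^Q$ be $\theta$ with coordinate $Q$ flipped, and let $n_Q$ count the samples in $Q$. The chain rule and data processing give
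$$\mathrm{KL}(\mathbb P_\theta\|\mathbb P_{\theta^Q})\le D\,\mathbb E_\theta n_Q,\qquad D=\min\{B,25\varepsilon^2/(2\sigma^2)\}.$$
This divergence is also at least $\frac12\log(1/\mathbb P_{\theta^Q}(\hat\theta=\theta))-\log2$. Jensen's inequality then yields
$$\sum_Q\mathbb P_{\theta^Q}(\hat\theta=\theta)\ge\tfrac14\nu^de^{-2Dn/\nu^d}.$$
Averaged over $\theta$, the left side is at most the average error probability, hence at most $1/4$. Thus $n\ge\nu^d\log(\nu^d)/(2D)$.

*Part (b).* Consider the linear functions of the first coordinate with slopes $5\varepsilon j$, for integers $0\le j\le\kappa/(5\varepsilon)$. They lie in the class, and their success events are disjoint. Each law of the data has density at most $(\max W)^n$ with respect to the law obtained from uniform observations. Hence $\frac34\cdot\frac\kappa{5\varepsilon}\le(\max W)^n$, which proves (b).

*Part (c).* Fix a smooth nondecreasing $S$ that equals 0 on $(-\infty,1/4]$ and 1 on $[3/4,\infty)$. For positive integers $s,K$ and $\theta\in\{0,1\}^K$, put
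$$f_\theta(x)=s\sum_{i=1}^K\theta_iS(Kx-i+1).$$
Since $\beta\ge1$, this function lies in $\mathcal F(M,M)$ when $sK^\beta\le c_1M$. On the $i$th interval of length $1/K$, its value modulo 1 depends only on $\theta_i$.

Give $\theta$ the uniform prior. The likelihood factorizes even under adaptive sampling, so the $\theta_i$ are independent given the seed and the data. If interval $i$ received $n_i$ samples, its posterior odds lie in $[e^{-Bn_i},e^{Bn_i}]$. The posterior variance of $\sum_i\theta_i$ is therefore
$$V\ge\tfrac14\sum_ie^{-Bn_i}\ge\tfrac14Ke^{-Bn/K}.$$
By the Berry–Esseen theorem, any interval of length $4\varepsilon/s$ has posterior mass at most $C(1+\varepsilon/s)/\sqrt V$. The scheme locates $\sum_i\theta_i$ in such an interval with probability at least $3/4$, so
$$n\ge\frac KB\log\frac{c_2K}{(1+\varepsilon/s)^2}.\tag{D.1}$$

Put $N=M^{1/\beta}$. If $N\ge C_2\varepsilon^2$ with $C_2$ large, take $s=1$ and $K=\lfloor(c_1M)^{1/\beta}\rfloor$. Then (D.1) gives $n\gtrsim N\log(N/\varepsilon^2)\asymp U$.

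Otherwise $U\asymp(M/\varepsilon)^{2\gamma}\lesssim N$. Take $K=\lfloor c_3(M/\varepsilon)^{2\gamma}\rfloor$ and $s=\lfloor c_1MK^{-\beta}\rfloor$. For small $c_3$, we have $s\ge1$ and $Ks^2/\varepsilon^2\ge c_1^2c_3^{1-2\beta}/4$. Choosing first $c_3$ and then $c_0$ small makes both $Ks^2/\varepsilon^2$ and $K$ large. Then (D.1) gives $n\gtrsim K\asymp U$.

*Part (d): the prior.* Let $\nu=1$ if $d=1$, and $\nu=\lceil m/(\log m)^{1/\beta}\rceil$ otherwise. Put $H=M\nu^{-\beta}$ and fix a small $c_4>0$. For small $c_0$,
$$\varepsilon\sqrt{\log(2\nu^d)}\le c_4H.\tag{D.2}$$
Let $K$ be the largest number $2^j$, $j\in\mathbb Z$, with $K^\beta\log M\le c_4H$. Then $U\lesssim(\log M)^C\nu^d\min\{K,K^2/\varepsilon^2\}$, so it suffices to show
$$n\gtrsim\nu^d\min\{K,K^2/\varepsilon^2\}.\tag{D.3}$$
If $K<200\varepsilon$, this follows from (a). Otherwise put $\mu=100\varepsilon/K$ and $p=\min\{1,200\varepsilon^2/K\}$, so that $\mu\le p/2$.

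Divide $[0,1]^d$ into $\nu^d$ equal cubes $Q$ with centers $x_Q$, and draw independent uniform signs $b_Q$. Given the signs, draw independent $\theta_{Q,i}\in\{-1,0,1\}$ with $\mathbb P(\theta_{Q,i}=\pm1)=(p\pm b_Q\mu)/2$. On $Q$, define
$$f_\theta(x)=\sum_{i=1}^K\theta_{Q,i}\,S\big(K(1-2\nu\|x-x_Q\|_\infty)-i+1\big).$$
This staircase rises and falls along $K$ concentric shells and vanishes on $\partial Q$. On each shell, its value modulo 1 depends on only one $\theta_{Q,i}$.

*Part (d): membership in the class.* There are $\nu^dK/j$ dyadic blocks of $j$ consecutive indices. Put $\lambda_j=\log(2\nu^dK/j)\lesssim\log M$. By Bernstein's inequality and a union bound, with probability $0.99$ the sum of the $\theta_{Q,i}$ over every dyadic block of length $j$ has absolute value
$$\lesssim\mu j+\sqrt{pj\lambda_j}+\lambda_j\lesssim c_4H(j/K)^\beta .$$
For the first term, use (D.2), and for the third, the definition of $K$. For the middle term, use $p\le1$ and the definition of $K$ when $\beta\ge1/2$. When $\beta<1/2$, use $p\lesssim\varepsilon^2/K$ and (D.2).

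Every block is a union of dyadic blocks with at most two of each length, so the bound extends to all blocks. Partial steps are controlled because $S$ is bounded and Lipschitz and $K^\beta\le c_4H$. Hence $f_\theta$ has Hölder constant $O(c_4H\nu^\beta)=O(c_4M)$ on each cube. The same holds globally, since $f_\theta$ vanishes on the cube boundaries. For small $c_4$, it lies in $\mathcal F(M,M)$.

*Part (d): testing.* Given $b_Q$, the value $f_\theta(x_Q)$ has mean $100\varepsilon b_Q$ and variance at most $200\varepsilon^2$. By Chebyshev's inequality, the sign of $\hat f(x_Q)-\hat f(0)$ equals $b_Q$ with probability at least $0.75-0.01-0.03>0.7$. By Pinsker's inequality, the divergence between the laws of the data given $b_Q=1$ and $b_Q=-1$ is at least $0.32$.

Now reveal all variables of the other cubes, and reveal $\theta_{Q,i}$ when its shell is first sampled. This can only increase the divergence. Each newly sampled shell of $Q$ contributes
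$$\mu\log\frac{p+\mu}{p-\mu}\le\frac{4\mu^2}p .$$
Therefore $\mathbb En_Q\ge\frac12\mathbb E[n_Q\mid b_Q=1]\gtrsim p/\mu^2\asymp\min\{K,K^2/\varepsilon^2\}$. Summing over $Q$ proves (D.3). ∎

## Appendix E. Proof of Proposition 2

We fit local polynomials to the phase itself, as in [16]. Constants here may depend on $b$. By assumption, $\delta=\delta_n(M)$ is as small as needed.

*A pilot estimate.* Divide $[0,1]^d$ into equal cubes of side $\asymp L_*^{-1/\min\{\beta,1\}}$, on each of which $f$ oscillates by at most $1/100$. Each cube contains at least $C\log n$ grid points. By Hoeffding's inequality, with probability $1-n^{-b}/2$, the circular mean on every cube is within $1/50$ of $f$ modulo 1 throughout that cube. Unwrapping along a spanning tree of adjacent cubes gives $\tilde f$ with $\mathrm{err}(\tilde f,f)\le1/50$. The next step commutes with integer shifts, so we may assume $\|\tilde f-f\|_\infty\le1/50$.

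*Refinement.* Now use cubes of side $1/\lceil(M/\delta)^{1/\beta}\rceil$. Each contains $k\asymp\delta^{-2}\log n$ grid points. Let $\|\cdot\|_k$ be the root mean square over these points.

On each cube, consider the polynomials of degree at most $l$ whose coefficients, after rescaling the cube to $[0,1]^d$, lie in $n^{-1}\mathbb Z$. Among those uniformly within $1/4$ of $\tilde f$, let $\hat P$ maximize
$$\Lambda(P)=\sum_i\cos2\pi(y_i-P(x_i)).$$
The rounded Taylor polynomial $P^*$ is within $O(\delta)$ of $f$, so it is feasible.

All feasible polynomials belong to the deterministic set of candidates within $1/2$ of $f$, which has $n^{O(1)}$ elements. For $|u|\le1/2$ we have $8u^2\le1-\cos2\pi u\le2\pi^2u^2$. Each $P$ in this set therefore satisfies
$$\mathbb E[\Lambda(P^*)-\Lambda(P)]\ge ck\|P-P^*\|_k^2-Ck\delta^2 .$$
By Hoeffding's inequality, with probability $1-n^{-b}/2$, the deviation from this mean is at most
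$$C\sqrt{k\log n}\,\|P-P^*\|_k\lesssim k\delta\|P-P^*\|_k$$
for all such $P$ and all cubes. Since $\Lambda(\hat P)\ge\Lambda(P^*)$, it follows that $\|\hat P-P^*\|_k\lesssim\delta$.

Each cube contains a sufficiently fine tensor grid, so $\|\cdot\|_k$ is equivalent to the uniform norm on polynomials of degree at most $l$. Hence $|\hat P-f|\lesssim\delta$ on every cube. ∎
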